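\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exmp}{Example}[section]
\newenvironment{demo}{\noindent{\em Proof: }}{\qed\medskip}

\title{Distributed storage in racks and data centers:\\ the threshold function of the hierarchical rack model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storage nodes are grouped in racks, racks in data centers, and data centers in regions. The further apart two nodes are, the less data one of them should send to repair the other. The tradeoff between storage and repair bandwidth is known for one level of equal racks, possibly with some isolated nodes.

In this paper, the tradeoff under functional repair is determined for any number of levels and any rack sizes, when each rack supplies a prescribed number of helper nodes and every such choice of helpers must work. The threshold function can be computed with $O(n^6)$ arithmetic operations for $n$ nodes. Explicit expressions are obtained for uniform hierarchies of any depth, and for one level of racks of arbitrary sizes when all surviving nodes help. Computing the minimum repair bandwidth is NP-hard if the parameters are written in binary, or if the tree structure is dropped. These results correct the threshold function of Gast\'on, Pujol and Villanueva, and solve the case of three costs that they left open.
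\end{abstract}

\section{Introduction}

A distributed storage system must replace its nodes as they fail, and each replacement consumes bandwidth. In \cite{Dim}, \textit{Dimakis et al.} found the optimal tradeoff between this bandwidth and the amount of data stored per node when all links are alike. It is described by a threshold function, which comes from the mincut of an information flow graph. A variant with a fixed division into cheap and expensive nodes was studied in \cite{Akh}.

In \cite{GPV}, \textit{Gast\'on, Pujol and Villanueva} introduced the rack model, where a newcomer downloads more from the nodes in its own rack than from the others. Their main theorem gives a threshold function for two racks, which they then apply to any number of racks. They left open the case of three costs: inside a rack, inside a data center, and between data centers. In \cite{Per}, the two racks were allowed to store different amounts of data per node.

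In \cite{Sohn}, \textit{Sohn et al.} determined the tradeoff for any number of racks of equal size when all surviving nodes help. In \cite{Wang1,Wang2}, \textit{Wang et al.} added isolated nodes to the equal racks and allowed fewer helpers outside the rack. These are the closest results that we know. For heterogeneous systems, \textit{Ernvall et al.} \cite{Ern} gave bounds and an expression involving all sequences of failures, and asked whether the capacity can be computed efficiently. Models where a rack combines its data before sending it, such as \cite{Pra,CB}, lead to different tradeoffs and are not considered here.

We study an arbitrary tree of racks, data centers and larger clusters. Repair is functional, and each rack supplies a prescribed number of helpers, as in \cite{GPV}. Theorem~\ref{th:main} gives the exact threshold function of every such system, in time polynomial in the number of nodes. Theorem~\ref{th:ordered} identifies the worst failures explicitly for uniform hierarchies and for a class of systems with unequal racks. It extends the capacity theorem of \cite{Sohn} to any depth, and also to any rack sizes. Its main ingredient is a submodularity property of cuts on a tree. Theorem~\ref{th:hard} gives two hardness results, which limit how far these descriptions can be extended. We also show that the threshold function of \cite{GPV} is not achievable in general, even for two racks.

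Section~\ref{sec:prev} recalls the earlier models. Section~\ref{sec:hier} defines the hierarchical model and obtains its threshold function, its extremal points and codes achieving it. Section~\ref{sec:ord} contains the explicit expressions. Section~\ref{sec:ana} compares the results with those of \cite{GPV} and studies their complexity, and Section~\ref{sec:con} concludes.

\section{Previous models}
\label{sec:prev}

Throughout, $x^+=\max(x,0)$, and lists are nondecreasing and indexed from $0$. To \emph{merge} some lists is to sort all their entries, keeping repetitions.

\subsection{Basic model}

A file of size $M>0$ is kept in $n$ nodes, each storing $\alpha$ data units, so that any $k$ of them can recover it. A failed node is replaced by a \emph{newcomer}, which receives $\beta>0$ units from each of $d$ \emph{helper} nodes. Repair is \emph{functional}: the newcomer need not store the same data as the failed node.

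A finite history of repairs is represented by an \emph{information flow graph} \cite{Dim}. Every node, initial or newcomer, has an inner vertex and an outer vertex, joined by an arc of weight $\alpha$. A source $S$ has arcs of infinite weight to the inner vertices of the initial nodes. The outer vertex of each helper has an arc to the inner vertex of the newcomer, weighted by the amount sent. Finally, a data collector $DC$ receives arcs of infinite weight from the outer vertices of $k$ current nodes.

The \emph{capacity} $C(\alpha,\beta)$ is the minimum of $\operatorname{mincut}(S,DC)$ over all these graphs. By the cut-set bound, every code satisfies $M\le C(\alpha,\beta)$. The \emph{threshold function} $\alpha^*(\beta)$ is the least $\alpha$ for which this inequality holds. In the basic model, with $k\le d$,
\[
C(\alpha,\beta)=\sum_{i=0}^{k-1}\min\big(\alpha,(d-i)\beta\big).
\]
The numbers $(d-i)\beta$ are the \emph{incomes} of $k$ successive newcomers, that is, what each one receives from nodes other than the previous newcomers.

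\subsection{Rack model}

In \cite{GPV} there are $r$ racks, with $n_1,\ldots,n_r$ nodes. A newcomer in rack $j$ receives $\beta_c=\tau\beta_e$ units, where $\tau\ge1$, from each of $d_c^j$ nodes in its rack. It also receives $\beta_e$ units from each of $d_e^j=\sum_{z\ne j}(d_c^z+1)$ other nodes, of which $d_c^z+1$ are in rack $z$. This distribution is forced when $r=2$, and it is the one used to count incomes in \cite[Section IV]{GPV}.

The threshold function in \cite[Theorem 1]{GPV} is obtained by solving $\sum_i\min(\alpha,L[i]\beta_e)\ge M$. There, $L$ lists the incomes, divided by $\beta_e$, of $k$ newcomers which enter rack after rack and are selected by their total income. The inequality is solved correctly, but the total income decides the mincut only when $\alpha$ is large. For other values of $\alpha$, a different order or a different set of nodes can give a smaller cut.

\subsection{Clustered model}

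The model of \cite{Sohn} is the rack model with equal racks and $d=n-1$. It is shown there that the worst set of $k$ nodes fills the racks one by one, while the worst order of failures alternates among the racks. In \cite{Wang1,Wang2}, all surviving nodes of the newcomer's rack help, and the remaining helpers are chosen freely outside it. For $d=n-1$, these models are particular cases of the one below. For $d<n-1$, the free choice is in general a different helper rule, which we do not study.

\section{Hierarchical rack model}
\label{sec:hier}

Let $V$ be a set of $n$ \emph{positions}, partitioned into racks $V_1,\ldots,V_r$ of sizes $n_1,\ldots,n_r$, where $r\ge2$. A newcomer occupies the position of the node that it replaces. We are given a family of nonempty subsets of $V$, called \emph{clusters}. It contains $V$ and all the racks, every cluster is a union of racks, and any two clusters are disjoint or nested. Thus, the clusters form a tree with root $V$ whose leaves are the racks.

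Each cluster $X$ has a \emph{rate} $\tau_X\ge0$, with $\tau_X\ge\tau_Y$ if $X\subseteq Y$. For positions $u\ne v$, let $w(u,v)$ be the rate of the smallest cluster containing both. Put $\lambda_V=\tau_V$, and $\lambda_X=\tau_X-\tau_Y\ge0$ if $Y$ is the parent of $X$. Then
\begin{equation}
\label{eq:w}
w(u,v)=\sum_{X\ni u,v}\lambda_X.
\end{equation}

Each rack has a \emph{quota} $m_j$, with $1\le m_j\le n_j$. A newcomer at $v\in V_j$ contacts any $m_j-1$ other nodes of $V_j$ and any $m_z$ nodes of each other rack $V_z$. The helper at $u$ sends $w(u,v)\beta$ units. The number of helpers is $d=D-1$, where $D=\sum_jm_j$. Any $k$ with $1\le k\le n$ is allowed.

The rack model is the case where the only clusters are $V$, of rate $1$, and the racks, of rate $\tau$. Then $m_j=d_c^j+1$ and $\beta=\beta_e$. Adding the data centers as clusters gives the model with three costs.

We call the first $m_j$ positions of each rack \emph{core} positions, and the others \emph{spare} positions. Let $H$ be the set of the $D$ core positions. This is only a device for counting, and does not restrict the choice of helpers. Write $w(B)$ for the sum of $w$ over the unordered pairs in $B$, and $w(B,R)$ for its sum over $B\times R$ when $B$ and $R$ are disjoint. For $B\subseteq V$ and $R\subseteq H\setminus B$, define
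\begin{equation}
\label{eq:phi}
\varphi(B,R)=w(B\cap H)+w(B,R)
=\sum_X\lambda_X\left[\binom{|B\cap H\cap X|}{2}+|B\cap X|\,|R\cap X|\right].
\end{equation}
Let $\varphi_X$ be the part of the last sum given by the clusters contained in $X$. For $b=0,\ldots,k$, put
\begin{equation}
\label{eq:Phi}
\Phi(b)=\min\{\varphi(B,H\setminus K)\;:\;B\subseteq K\subseteq V,\ |B|=b,\ |K|=k\}.
\end{equation}

The first step removes both the order of the failures and the choice of helpers from the problem. Its proof starts from the usual analysis of a cut in chronological order \cite{Dim,Ern}.

\begin{prop}
\label{pr:cut}
$C(\alpha,\beta)=\min_{0\le b\le k}\big((k-b)\alpha+\Phi(b)\beta\big)$.
\end{prop}

\begin{demo}
Take $B\subseteq K$ as in (\ref{eq:Phi}). Let each position of $B$ fail once, the core ones first. A newcomer at a core position contacts the rest of $H$. A newcomer at a spare position contacts all of $H$ except one position of its own rack. Connect $DC$ to the nodes at $K$. Place on the side of $DC$ both vertices of every newcomer and the outer vertices of the nodes at $K\setminus B$. The latter nodes contribute $(k-b)\alpha$ to the cut. Every other arc of the cut goes to a newcomer, either from $H\setminus K$ or from a position of $B\cap H$ which has not failed yet. These two kinds of arcs weigh at most $w(B,H\setminus K)\beta$ and $w(B\cap H)\beta$, respectively. This proves the inequality $\le$.

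Conversely, take a cut of finite weight in any information flow graph, and let $U$ be the side of $DC$. Order the nodes by time of creation, with the initial ones first. At each position, select the oldest node whose outer vertex is in $U$, if there is one. At least $k$ nodes are selected. Keep the $k$ oldest, and let $v_1,\ldots,v_k$ be their positions, in order. Permutations inside a rack preserve the model. Hence, we can assume that the positions $v_t$ in each rack are its first positions and appear in their natural order.

Let $K=\{v_1,\ldots,v_k\}$, and let $B$ contain those $v_t$ whose selected node also has its inner vertex in $U$. Each position in $K\setminus B$ contributes $\alpha$ to the cut.

Now let $v_t\in B\cap V_j$. Its node is a newcomer, because the cut is finite. A helper of this node with outer vertex in $U$ is older than it, so its position is one of $v_1,\ldots,v_{t-1}$. If $x_z$ of these positions are in $V_z$, then the cut contains at least $(m_j-1-x_j)^+$ arcs to this newcomer from $V_j$, and at least $(m_z-x_z)^+$ from each other rack $V_z$. These are exactly the numbers of positions of $H\setminus\{v_1,\ldots,v_t\}$ in the respective racks. So $v_t$ contributes at least $w(v_t,H\setminus\{v_1,\ldots,v_t\})\beta$.

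The arcs counted for different $t$ are different. Moreover, the sum of these bounds over $B$ includes every pair in $B\times(H\setminus K)$ and every pair inside $B\cap H$. Therefore, the cut weighs at least $(k-|B|)\alpha+\varphi(B,H\setminus K)\beta$.
\end{demo}

Next, we compute $\Phi$. Define a table $W_X(c,s,\rho)$ for each cluster $X$, with nonnegative integer arguments. For a rack $X=V_j$, let
\[
W_X(c,s,\rho)=\lambda_X\left[\binom c2+(c+s)\rho\right]
\quad\text{if } c+\rho\le m_j \text{ and } s\le n_j-m_j,
\]
and $W_X(c,s,\rho)=+\infty$ otherwise. If $X$ has children $Y_1,\ldots,Y_t$, let
\begin{equation}
\label{eq:rec}
W_X(c,s,\rho)=\lambda_X\left[\binom c2+(c+s)\rho\right]
+\min_{\sum_i(c_i,s_i,\rho_i)=(c,s,\rho)}\ \sum_{i=1}^tW_{Y_i}(c_i,s_i,\rho_i).
\end{equation}

\begin{prop}
\label{pr:rec}
For $b=0,\ldots,k$,
\begin{equation}
\label{eq:root}
\Phi(b)=\min_{0\le s\le b}W_V\big(b-s,\,s,\,(D-k+s)^+\big).
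\end{equation}
All these values can be found with $O(n^6)$ arithmetic operations and comparisons, and with $O(n^4)$ if $d=n-1$.
\end{prop}

\begin{demo}
By (\ref{eq:phi}) and induction, $W_X(c,s,\rho)$ is the minimum of $\varphi_X(B,R)$ over the disjoint sets $B\subseteq X$ and $R\subseteq H\cap X$ with $|B\cap H|=c$, $|B\setminus H|=s$ and $|R|=\rho$.

If $B\subseteq K$, $|K|=k$ and $s=|B\setminus H|$, then $|H\setminus K|\ge(D-k+s)^+$. Removing elements of $R$ does not increase $\varphi(B,R)$, which gives $\ge$ in (\ref{eq:root}). Conversely, if $R\subseteq H\setminus B$ has $(D-k+s)^+$ elements, then $B\cup(H\setminus R)$ has $\min(k,D+s)$ elements. If this is less than $k$, then $R$ is empty and we can add spare positions. In both cases we obtain $K\supseteq B$ with $|K|=k$ and $H\setminus K=R$. This gives $\le$.

Evaluate the minimum in (\ref{eq:rec}) by joining the children one at a time. Joining the tables of two disjoint sets, of $p$ and $q$ positions, takes $O(p^3q^3)$ operations. Each pair of positions is brought together at most once, so the products $pq$ add up to at most $\binom n2$. The total is $O(n^6)$. There are fewer than $2n$ clusters, so adding the terms with $\lambda_X$ stays within this bound. If $d=n-1$, then $s=0$ and the cubes become squares.
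\end{demo}

Let $\widehat\Phi$ be the largest convex function on $\{0,\ldots,k\}$ with $\widehat\Phi\le\Phi$. It is nonnegative, $\widehat\Phi(0)=0$ and $\widehat\Phi(k)=\Phi(k)$. Hence
\begin{equation}
\label{eq:L}
L[i]=\widehat\Phi(i+1)-\widehat\Phi(i),\qquad i=0,\ldots,k-1,
\end{equation}
is a nonnegative and nondecreasing list. It takes the place of the list of incomes in \cite[Theorem 1]{GPV}.

\begin{theo}
\label{th:main}
For every hierarchical rack model, with $L$ given by (\ref{eq:L}),
\begin{equation}
\label{eq:cap}
C(\alpha,\beta)=\sum_{i=0}^{k-1}\min(\alpha,L[i]\beta).
\end{equation}
The threshold function is
\begin{equation}
\label{eq:thr}
\alpha^*(\beta)=
\begin{cases}
\dfrac Mk, & \beta\in[f(0),+\infty),\\[3mm]
\dfrac{M-g(i)\beta}{k-i}, & \beta\in[f(i),f(i-1)),\quad i=1,\ldots,k-1,
\end{cases}
\end{equation}
where, with the convention $M/0=+\infty$,
\[
g(i)=\sum_{j=0}^{i-1}L[j]\qquad\text{and}\qquad f(i)=\frac{M}{(k-i)L[i]+g(i)}.
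\]
No value of $\alpha$ suffices if $\beta<f(k-1)=M/\Phi(k)$. The list $L$ can be computed with $O(n^6)$ arithmetic operations and comparisons, whatever the numbers of racks and levels.
\end{theo}

\begin{demo}
An affine function lies below $\Phi$ if and only if it lies below $\widehat\Phi$. So the minimum in Proposition~\ref{pr:cut} is unchanged if $\Phi$ is replaced by $\widehat\Phi$. It then equals $k\alpha+\min_b\sum_{i<b}(L[i]\beta-\alpha)$. Since $L$ is nondecreasing, the best $b$ includes exactly the negative terms, and (\ref{eq:cap}) follows.

The inversion is done as in \cite{GPV}. Put $L[-1]=0$ and $f(-1)=+\infty$. For $L[i-1]\beta\le\alpha\le L[i]\beta$, we have $C(\alpha,\beta)=(k-i)\alpha+g(i)\beta$. The condition $\beta\in[f(i),f(i-1))$ says that this value is less than $M$ at the left end of the interval and at least $M$ at the right end. This gives (\ref{eq:thr}). The maximum of $C(\alpha,\beta)$ over $\alpha$ is $\Phi(k)\beta$. Finally, $\widehat\Phi$ is read from the lower convex hull of the $k+1$ points given by Proposition~\ref{pr:rec}.
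\end{demo}

Unlike \cite{GPV}, we do not require $\alpha$ to be at most the smallest repair bandwidth. That requirement would only select a part of the curve.

The method also applies if the nodes of rack $j$ store $\alpha_j$ units, as in \cite{Per}. In the proof of Proposition~\ref{pr:cut}, the term $(k-|B|)\alpha$ becomes $\sum_j\alpha_j|(K\setminus B)\cap V_j|$. Inside a rack, this term is determined by the four numbers of positions in $B\cap H$, $B\setminus H$, $H\setminus K$ and $K$. Tables indexed by these four numbers give the capacity, for given $\alpha_1,\ldots,\alpha_r$ and $\beta$, with $O(n^8)$ operations.

\subsection{MSR and MBR points}

Assume that $k\le d$ and $\tau_V>0$. The Minimum Storage Regenerating (MSR) and Minimum Bandwidth Regenerating (MBR) points of (\ref{eq:thr}) are
\[
(\alpha,\beta)_{MSR}=\left(\frac Mk,\frac{M}{kL[0]}\right),\qquad
(\alpha,\beta)_{MBR}=\left(\frac{ML[k-1]}{\Phi(k)},\frac{M}{\Phi(k)}\right).
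\]

\begin{prop}
\label{pr:msr}
If $k\le d$, then $L[0]$ is the minimum, over $v\in H$, of the sum of the $d-k+1$ smallest values $w(v,u)$ with $u\in H\setminus\{v\}$. In particular, $L[0]=(d-k+1)\tau_V$ if some child of $V$ has at most $k$ core positions.
\end{prop}

\begin{demo}
In (\ref{eq:Phi}), $\varphi(B,H\setminus K)\ge\sum_{v\in B}w(v,H\setminus K)\ge b\Phi(1)$. Hence $L[0]=\Phi(1)$. By (\ref{eq:root}), this is the least value of $w(v,R)$ with $R\subseteq H\setminus\{v\}$, where $|R|=d-k+1$ if $v$ is a core position and $|R|=d-k+2$ if it is spare. The second case gives nothing smaller, since $w(v,R)\ge w(v',R\setminus\{v'\})$ for a core position $v'$ in the rack of $v$. For the last claim, a core position in such a child has at least $D-k$ core positions at rate $\tau_V$, which is the smallest rate.
\end{demo}

\subsection{Codes achieving the threshold}

The capacity can be achieved for an unlimited number of repairs over a fixed field. For the basic model this is due to \textit{Wu} \cite{Wu}. We adapt that idea for completeness.

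\begin{prop}
Suppose that $M$, $\alpha$ and all the $\tau_X\beta$ are integers, counted in symbols of $\mathbb F_q$, and that $M\le C(\alpha,\beta)$. If $q>2\alpha(\alpha+1)^n$, there is a linear functional repair scheme in which any $k$ nodes recover the file after any sequence of repairs.
\end{prop}

\begin{demo}
Call a vector $h=(h_u)_{u\in V}$ of nonnegative integers \emph{feasible} if $\sum_uh_u\le M$ and the current graph has a flow from $S$ delivering $h_u$ units to the outer vertex of the current node at $u$, for all $u$. Note that $h_u\le\alpha$. We maintain the following property: for every feasible $h$, the first $h_u$ symbols of the nodes $u\in V$, taken together, are linearly independent functions of the file. It holds initially with an $[n\alpha,M]$ Reed--Solomon code. It implies recovery, because an integral flow of value $M$ to $DC$ gives a feasible vector of sum $M$ supported on the $k$ contacted nodes.

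Suppose that the node at $v$ is replaced. Regard the coefficients used by the helpers and by the newcomer as variables. Let $h$ be feasible after the repair, and take an integral flow for it. Let $y_u\le w(u,v)\beta$ be the flow from $u$ to the newcomer, so that $\sum_uy_u=h_v$. The vector given by $h'_v=0$ and $h'_u=h_u+y_u$ for $u\ne v$ was feasible before the repair. Thus, the property holds for $h$ if each helper $u$ sends its symbols $h_u+1,\ldots,h_u+y_u$ and the newcomer stores these symbols first.

It follows that some maximal minor of the matrix of the symbols selected by $h$ is a nonzero polynomial in the variables. Its degree is at most $2\alpha$. The product of these polynomials, over at most $(\alpha+1)^n$ vectors $h$, has degree less than $q$. So it is nonzero at some point over $\mathbb F_q$, and this choice of coefficients preserves the property.
\end{demo}

\section{Ordered rack models}
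\label{sec:ord}

In two families of systems, the worst positions can be described directly. We say that a system is \emph{ordered} if it is of one of the following types.
\begin{itemize}
\item[(a)] \emph{One level.} The only clusters are $V$ and the racks, all racks have the same rate, and
\[
m_1\ge\cdots\ge m_r,\qquad n_1-m_1\le\cdots\le n_r-m_r.
\]
After renumbering the racks, these inequalities hold for arbitrary sizes if $d=n-1$, for arbitrary sizes with equal quotas, and for arbitrary quotas with equal sizes.
\item[(b)] \emph{Uniform hierarchy.} All racks have the same depth, size and quota. Clusters of equal depth have the same rate and the same number of children.
\end{itemize}
Number the positions rack by rack, so that every cluster is an interval, using the displayed order of the racks in type (a).

\subsection{Any number of helpers}

The first two lemmas hold for every tree. For a cluster $X$ and $R\subseteq H\cap X$, we build a list $\Lambda_X(R)$ with $|(H\cap X)\setminus R|$ entries in two steps:
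\begin{enumerate}
\item If $X$ is a rack, take a list of zeros. Otherwise, merge the lists $\Lambda_Y(R\cap Y)$ of the children $Y$ of $X$.
\item Add $\lambda_X(|R|+i)$ to the entry of index $i$, for every $i$.
\end{enumerate}

\begin{lemm}
\label{le:list}
The minimum of $\varphi_X(B,R)$ over the sets $B\subseteq(H\cap X)\setminus R$ of size $c$ is the sum of the first $c$ entries of $\Lambda_X(R)$.
\end{lemm}

\begin{demo}
The cluster $X$ itself contributes $\lambda_X[\binom c2+c|R|]=\lambda_X\sum_{i<c}(|R|+i)$, for every such $B$. By induction, the least contribution of a child containing $c'$ elements of $B$ is the sum of the first $c'$ entries of its list. Minimizing over the ways of splitting $c$ gives the $c$ smallest entries of the merged list.
\end{demo}

For a real number $\theta$ and $R\subseteq H\cap X$, define
\begin{equation}
\label{eq:G}
G_X(R)=\min_{B\subseteq(H\cap X)\setminus R}\big(\varphi_X(B,R)-\theta|B|\big)
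=\sum_{x\in\Lambda_X(R)}\min(0,x-\theta).
\end{equation}
The second equality follows from Lemma~\ref{le:list}. The next lemma is the key to hierarchies of arbitrary depth. The descent in its proof is borrowed from the exchange property of laminar convex functions \cite{Mur}.

\begin{lemm}
\label{le:sub}
For every $\theta$, the function $G_X$ is submodular:
\[
G_X(R_1)+G_X(R_2)\ge G_X(R_1\cup R_2)+G_X(R_1\cap R_2).
\]
\end{lemm}

\begin{demo}
In this proof all sets of positions lie in $H\cap X$, and only clusters contained in $X$ are used in (\ref{eq:w}). Thus $\varphi_X(B,R)=w(B)+w(B,R)$. We write $+$ and $-$ for adding and removing one element. By the usual local criterion for submodularity, it is enough to prove
\[
G_X(R+u)+G_X(R+v)\ge G_X(R+u+v)+G_X(R)
\]
for distinct $u,v\notin R$. Let $B_1$ and $B_2$ attain the minimum for $R+u$ and $R+v$. We find $B_1'$ disjoint from $R+u+v$ and $B_2'$ disjoint from $R$, with $|B_1'|+|B_2'|=|B_1|+|B_2|$, such that
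\[
\Delta=\varphi_X(B_1',R+u+v)+\varphi_X(B_2',R)-\varphi_X(B_1,R+u)-\varphi_X(B_2,R+v)\le0.
\]
For a cluster $Y$, let $\delta(Y)=|B_1\cap Y|-|B_2\cap Y|$.

\emph{Case 1: $v\in B_1$.} Take $B_1'=B_1-v$ and $B_2'=B_2+v$. Then
\[
\Delta=-w(v,R+u)+w(v,R)=-w(u,v)\le0.
\]

\emph{Case 2: $v\notin B_1$, and $\delta(Y)\le0$ for every cluster $Y\ni v$.} Take $B_1'=B_1$ and $B_2'=B_2$. Then
\[
\Delta=w(v,B_1)-w(v,B_2)=\sum_{Y\ni v}\lambda_Y\delta(Y)\le0.
\]

\emph{Case 3: $v\notin B_1$, and $\delta(Z)>0$ for some cluster $Z\ni v$.} Choose the smallest such $Z$. Since $\delta$ is additive over children, we can descend from $Z$ to a rack through clusters with positive $\delta$. That rack contains some $x\in B_1\setminus B_2$. Take $B_1'=B_1-x$ and $B_2'=B_2+x$. Then
\begin{align*}
\Delta&=\big[w(v,B_1-x)-w(v,B_2)\big]-\big[w(x,B_1-x)-w(x,B_2)\big]-w(x,u)\\
&=\sum_{Y\ni v,\ Y\not\ni x}\lambda_Y\delta(Y)-\sum_{Y\ni x,\ Y\not\ni v}\lambda_Y\big(\delta(Y)-1\big)-w(x,u).
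\end{align*}
As $Z$ contains $v$ and $x$, all clusters in both sums are strictly inside $Z$. In the first sum, $\delta(Y)\le0$ by the choice of $Z$. In the second one, $\delta(Y)\ge1$ by the choice of $x$. Hence $\Delta\le0$.
\end{demo}

We use two standard facts on majorization \cite{MOA}. First, for lists $P$ and $Q$ of the same length, write $P\preceq Q$ if $\sum_{i<c}P[i]\le\sum_{i<c}Q[i]$ for all $c$. This is equivalent to
\begin{equation}
\label{eq:maj}
\sum_i\min(0,P[i]-\theta)\le\sum_i\min(0,Q[i]-\theta)\quad\text{for all }\theta.
\end{equation}
Indeed, the left side is $\min_c(\sum_{i<c}P[i]-c\theta)$, and $\sum_{i<c}P[i]$ is recovered by adding $c\theta$ to it and maximizing over $\theta$.

Second, suppose that some items are distributed into boxes of given sizes, and let $x$ be the vector of counts obtained by filling the largest boxes first. For any other distribution $y$ and any $t$, the $t$ largest entries of $x$ add up to at least as much as those of $y$. By the theorems of Hardy--Littlewood--P\'olya and Birkhoff, $y$ is then a convex combination of permutations of $x$.

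\begin{prop}
\label{pr:ext}
Consider an ordered system. Let $R\subseteq H$ and $E\subseteq V\setminus H$. Let $R^*$ consist of the first $|R|$ core positions, and $E^*$ of the last $|E|$ spare positions. Then
\[
\Lambda_V(R^*)\preceq\Lambda_V(R)\qquad\text{and}\qquad w(E^*,R^*)\le w(E,R).
\]
\end{prop}

\begin{demo}
Step 2 in the construction of a list depends only on $|R|$ and preserves $\preceq$. For the first claim, it is therefore enough to compare the merged lists of step 1.

In type (a), let $\rho_j=|R\cap V_j|$. Up to a common nonnegative factor, the merged list consists of the numbers $\rho_j,\ldots,m_j-1$, for $j=1,\ldots,r$. The number of them below an integer $y\ge0$ is
\[
\sum_j\min(m_j,y)-\sum_j\min(\rho_j,y).
\]
The last sum is a symmetric concave function of $(\rho_1,\ldots,\rho_r)$. By the second fact, it is smallest for $R^*$. So the merged list of $R^*$ is entrywise at most that of $R$.

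In type (b), we prove the claim for every cluster $X$, with $R\subseteq H\cap X$ and $R^*$ an initial segment of $H\cap X$, by induction from the racks. For a rack the two lists are equal. Otherwise, the children $Y$ of $X$ are identical, with $N$ core positions each. Fix $\theta$, and let $G(\rho)$ be the value of $G_Y$ on the first $\rho$ core positions of $Y$. By induction and (\ref{eq:maj}), this is the minimum of $G_Y$ on sets of size $\rho$. Reversing the order of $H\cap Y$ preserves the tree and its rates, so the last $\rho$ core positions also give $G(\rho)$.

Apply Lemma~\ref{le:sub} to the first $\rho$ and the last $\rho'$ core positions of $Y$. Their union has size $\min(\rho+\rho',N)$ and their intersection has size $(\rho+\rho'-N)^+$. Hence
\[
G(\rho)+G(\rho')\ge G\big(\min(\rho+\rho',N)\big)+G\big((\rho+\rho'-N)^+\big).
\]
Start from the numbers $|R\cap Y|$, and make this replacement whenever two of them are strictly between $0$ and $N$. Each replacement preserves the total and leaves fewer such numbers. We end with the numbers $|R^*\cap Y|$, in some order. Thus
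\[
\sum_YG_Y(R\cap Y)\ge\sum_YG(|R\cap Y|)\ge\sum_YG_Y(R^*\cap Y).
\]
Since $\theta$ is arbitrary, (\ref{eq:G}) and (\ref{eq:maj}) give the comparison of the merged lists.

For the second claim, in both types, write $w(E,R)=\sum_X\lambda_X|E\cap X||R\cap X|$. Consider the clusters of one depth, in their order. They have a common value of $\lambda_X$. The vector $(|R^*\cap X|)_X$ is nonincreasing, the vector $(|E^*\cap X|)_X$ is nondecreasing, and both fill the largest boxes first. The vectors of $R$ and $E$ are convex combinations of permutations of these two. By the rearrangement inequality, their scalar product is at least $\sum_X|E^*\cap X||R^*\cap X|$. Adding over the depths finishes the proof.
\end{demo}

For each integer $s$ with $(k-D)^+\le s\le\min(k,n-D)$, let $R_s$ consist of the first $D-k+s$ core positions, and $E_s$ of the last $s$ spare positions. Let $L_s$ be the list obtained by merging $\Lambda_V(R_s)$ with the $s$ numbers $w(v,R_s)$, $v\in E_s$. It has $k$ entries.

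\begin{theo}
\label{th:ordered}
For every ordered system,
\[
C(\alpha,\beta)=\min_{(k-D)^+\le s\le\min(k,n-D)}\ \sum_{i=0}^{k-1}\min(\alpha,L_s[i]\beta).
\]
If $d=n-1$, then only $s=0$ occurs, and the list of Theorem~\ref{th:main} is $L=\Lambda_V(R_0)$.
\end{theo}

\begin{demo}
Take $B\subseteq K$ with $|K|=k$. The number $s=|K\setminus H|$ is in the stated range, and $R=H\setminus K$ has the same size as $R_s$. We have
\[
\varphi(B,R)=\varphi(B\cap H,R)+w(B\setminus H,R).
\]
By Lemma~\ref{le:list} and Proposition~\ref{pr:ext}, the first term is at least the sum of the first $|B\cap H|$ entries of $\Lambda_V(R_s)$. The second is at least the sum of $w(v,R_s)$ over the last $|B\setminus H|$ spare positions, which belong to $E_s$. So $\varphi(B,R)$ is at least a sum of $|B|$ entries of $L_s$, and
\[
(k-|B|)\alpha+\varphi(B,R)\beta\ge\sum_{i=0}^{k-1}\min(\alpha,L_s[i]\beta).
\]

For each $s$, equality is attained with $K=(H\setminus R_s)\cup E_s$. Choose $B\cap H$ by Lemma~\ref{le:list}, with $c$ the number of entries $x$ of $\Lambda_V(R_s)$ such that $x\beta<\alpha$. Let $B\setminus H$ contain the $v\in E_s$ with $w(v,R_s)\beta<\alpha$. Now apply Proposition~\ref{pr:cut}. The last claim holds because the function (\ref{eq:cap}) of $\alpha$ determines its list.
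\end{demo}

\subsection{Case $d=n-1$}

Writing out $\Lambda_V(R_0)$ gives the next two corollaries. The first one is \cite[Theorem 1]{Sohn} when the racks are equal.

\begin{coro}
Consider the rack model with $d=n-1$ and $n_1\ge\cdots\ge n_r$. Put
\[
\rho_j=\min\big(n_j,\,(n-k-n_1-\cdots-n_{j-1})^+\big),
\]
and let $P$ be the merge of the lists $[\rho_j,\ldots,n_j-1]$, $j=1,\ldots,r$, some of which may be empty. The threshold function is (\ref{eq:thr}) with
\[
L[i]=n-k+i+(\tau-1)P[i].
\]
\end{coro}

\begin{coro}
Consider $z\ge2$ data centers, each with $p\ge2$ racks of $N$ nodes, and $d=n-1$. Let $\tau_1\ge\tau_2\ge\tau_3$ be the rates inside a rack, inside a data center and between data centers. Write $n-k=a_2pN+a_1N+a_0$, with $0\le a_1<p$ and $0\le a_0<N$. Let $P$ be the merge of $[a_0,\ldots,N-1]$ with $p-a_1-1$ copies of $[0,\ldots,N-1]$. Let $Q$ be the merge of the list
\[
(\tau_1-\tau_2)P[i]+(\tau_2-\tau_3)(a_1N+a_0+i),\qquad 0\le i<|P|,
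\]
with $z-a_2-1$ copies of the list
\[
(\tau_1-\tau_2)\lfloor i/p\rfloor+(\tau_2-\tau_3)i,\qquad 0\le i<pN.
\]
The threshold function is (\ref{eq:thr}) with $L[i]=Q[i]+\tau_3(n-k+i)$.
\end{coro}

\begin{exmp}
Take $z=p=N=2$, $k=6$ and $(\tau_1,\tau_2,\tau_3)=(4,2,1)$. Then $Q$ is the merge of $[2,5]$ and $[0,1,4,5]$, so $L=[2,4,6,9,11,12]$. The MSR point is $(\alpha,\beta)=(M/6,M/12)$, and the MBR point is $(3M/11,M/44)$.
\end{exmp}

\section{Analysis}
\label{sec:ana}

\subsection{Comparison with the two-rack threshold}

\begin{exmp}
\label{ex:one}
Example III.1 of \cite{GPV} has two racks of three nodes, $k=d=4$ and $\tau=2$. In our numbering, the quotas are $m_1=3$ and $m_2=2$. Theorem~\ref{th:ordered} gives $L_0=[1,3,4,6]$ and $L_1=[2,2,4,6]$. Since $L_0\preceq L_1$, we have $L=L_0$ and
\[
\alpha^*(\beta)=
\begin{cases}
M/4, & \beta\in[M/4,+\infty),\\
(M-\beta)/3, & \beta\in[M/10,M/4),\\
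(M-4\beta)/2, & \beta\in[M/12,M/10),\\
M-8\beta, & \beta\in[M/14,M/12).
\end{cases}
\]
The incomes $6\beta,4\beta,3\beta,\beta$ occur when four core positions fail in the racks $1,2,1,2$, in this order. The list given in \cite{GPV} is $[2,3,4,5]$, which has the same sum. All four corner points of that curve satisfy $2\beta\le\alpha\le5\beta$, and the capacity at each of them is only $M-\beta$. So none of them is achievable.
\end{exmp}

The difference can be arbitrarily large. In the notation of \cite{GPV}, take two racks with $d=n-1$ and $d_c^1+1<k\le d$. The least entry of the list used there is $\min(d_e^1,(d-k+1)\tau)$. By Proposition~\ref{pr:msr}, the correct value is $d-k+1$. Hence, the MSR point needs $\beta_e=M/(k(d-k+1))$ for every $\tau$, as in the basic model. For equal racks, this also follows from \cite{Sohn}.

Changing the order of the failures is not enough in general, since the worst set of nodes can depend on $\alpha$.

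\begin{exmp}
In Example~\ref{ex:one}, add one node to the second rack and take $\tau=3$. Now
\[
L_0=[1,4,5,8],\qquad L_1=[2,2,5,8],\qquad L_2=[3,3,3,6].
\]
The only minimizer in Theorem~\ref{th:ordered} is $s=0$ at $\alpha=2\beta$, $s=1$ at $\alpha=4\beta$, and $s=2$ at $\alpha=7\beta$. The least partial sums of the three lists are $1,4,9,15$, so $L=[1,3,5,6]$, which differs from all three.
\end{exmp}

\subsection{Complexity}

In \cite[Section IV]{GPV}, a rule with one comparison per rack was proposed to find the least total income $\Phi(k)$, which determines the minimum bandwidth. Part (i) below shows that no algorithm can do this in time polynomial in $r$ and in the number of digits of the parameters, unless $\mathrm P=\mathrm{NP}$. Part (ii) shows that the efficiency in Theorem~\ref{th:main} relies on the tree. We use the NP-completeness of \textsc{Subset Sum} and \textsc{Clique} \cite{GJ}.

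\begin{theo}
\label{th:hard}
The following problems are NP-hard.
\begin{itemize}
\item[(i)] Computing $\Phi(k)$ in the rack model with $k\le d$, when the integers $n_j$, $m_j$, $k$ and $\tau$ are given in binary.
\item[(ii)] Computing $\Phi(k)$, or the capacity, when $d=n-1$ and $w$ is an arbitrary symmetric function with values in $\{1,2\}$.
\end{itemize}
\end{theo}

\begin{demo}
(i) Put $F_j(x)=\sum_{i=0}^{x-1}(m_j-1-i)^+$, and let $\mu$ be the minimum of $\sum_jF_j(x_j)$ over the integers $0\le x_j\le n_j$ with sum $k$. If $K$ has $c$ core and $s$ spare positions in $V_j$, then the number of pairs inside $V_j$ counted by $\varphi(K,H\setminus K)$ is
\[
\binom c2+(c+s)(m_j-c)=F_j(c)+s(m_j-c)\ge F_j(c+s).
\]
Equality holds if the core positions are used first. At most $kd$ pairs between different racks are counted. Therefore $\tau\mu\le\Phi(k)\le\tau\mu+kd$, and $\mu=\lfloor\Phi(k)/\tau\rfloor$ for $\tau=kd+1$.

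Let $a_1,\ldots,a_p$ and $t$ be positive integers. We ask whether some of the $a_j$ add up to $t$. Put $A=\sum_ja_j$, $N=8A^2$ and $k=Nt$. For $j=1,\ldots,p$, take $n_j=Na_j$, and let $m_j$ be the least positive integer with $\binom{m_j}2\ge n_j$. By minimality,
\[
\binom{m_j}{2}<n_j+m_j\qquad\text{and}\qquad m_j<2+4A\sqrt{a_j}.
\]
So $m_1+\cdots+m_p<2A+4A^2<N$, and in particular $m_j\le n_j$. Add a rack with $n_0=m_0=N(t+2)$, which ensures $k\le d$. All these numbers can be computed in polynomial time.

If $\sum_{j\in J}a_j=t$, filling the racks of $J$ gives $\mu<N(t+1)$. Suppose now that there is no such $J$. Extended linearly between integers, each $F_j$ is concave. So the minimum is attained at a vertex of the polytope $0\le x_j\le n_j$, $\sum_jx_j=Nt$. At a vertex, all coordinates but at most one are $0$ or $n_j$, and hence all are multiples of $N$. If $x_0>0$, then $\mu\ge m_0-1\ge N(t+1)$. Otherwise, let $J=\{j:x_j>0\}$. For $j\in J$ we have $x_j\ge N>m_j$, so $F_j(x_j)=\binom{m_j}2\ge Na_j$. Also, $\sum_{j\in J}a_j$ is at least $t$ and different from $t$. Again $\mu\ge N(t+1)$. Thus $\mu$ decides the instance.

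(ii) The proof of Proposition~\ref{pr:cut} only uses that $w$ is symmetric, nonnegative and invariant under permutations inside racks. So it applies to any such $w$, with racks of size one and $\varphi(B,R)=w(B)+w(B,R)$. Given a graph on $V$, let $w$ be $2$ on its edges and $1$ on the other pairs. For $\beta=1$ and $\alpha=n^2>w(V)$,
\[
C(\alpha,\beta)=\Phi(k)=w(V)-\max_{|R|=n-k}w(R).
\]
This equals $w(V)-2\binom{n-k}2$ if and only if the graph has a clique of size $n-k$.
\end{demo}

Unless $\mathrm P=\mathrm{NP}$, part (ii) gives a negative answer to the question of \cite{Ern} in their general model, where the amount sent may depend on both the helper and the newcomer. It does not cover their special case where it depends only on the helper.

\section{Conclusions}
\label{sec:con}

The threshold function under functional repair has been determined for every hierarchy of racks with prescribed numbers of helpers. It keeps the form proposed in \cite{GPV}, but its list consists of the slopes of a convex envelope, whose different parts may come from different sets of failed nodes. The list can be computed in time polynomial in the number of nodes. For ordered systems the capacity is the minimum of at most $k+1$ explicit expressions, and a single one suffices when all surviving nodes help.

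Two questions are not addressed here. One is the tradeoff of the hierarchical model under exact repair. The other is the capacity of a hierarchy where only the total number of helpers at each level is prescribed, and not the number in each rack.

\begin{thebibliography}{99}

\bibitem{Dim} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, pp. 4539--4551, 2010.

\bibitem{Akh} S. Akhlaghi, A. Kiani, and M. R. Ghanavati, ``A fundamental trade-off between the download cost and repair bandwidth in distributed storage systems,'' in \emph{Proc. IEEE NetCod}, 2010.

\bibitem{GPV} B. Gast\'on, J. Pujol, and M. Villanueva, ``A realistic distributed storage system: the rack model,'' arXiv:1302.5657, 2013.

\bibitem{Per} J. Pernas, C. Yuen, B. Gast\'on, and J. Pujol, ``Non-homogeneous two-rack model for distributed storage systems,'' arXiv:1307.8201, 2013.

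\bibitem{Sohn} J. Sohn, B. Choi, S. W. Yoon, and J. Moon, ``Capacity of clustered distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019; arXiv:1710.02821.

\bibitem{Wang1} J. Wang, T. Wang, Y. Luo, and K. W. Shum, ``Capacity of distributed storage systems with clusters and separate nodes,'' arXiv:1901.03000, 2019.

\bibitem{Wang2} J. Wang, Y. Luo, and K. W. Shum, ``Storage and repair bandwidth tradeoff for heterogeneous cluster distributed storage systems,'' \emph{Sci. China Inf. Sci.}, vol. 63, 2020, doi:10.1007/s11432-019-9937-7.

\bibitem{Ern} T. Ernvall, S. El Rouayheb, C. Hollanti, and H. V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012.

\bibitem{Pra} N. Prakash, V. Abdrashitov, and M. M\'edard, ``The storage vs repair-bandwidth trade-off for clustered storage systems,'' arXiv:1701.04909, 2017.

\bibitem{CB} Z. Chen and A. Barg, ``Explicit constructions of MSR codes for clustered distributed storage: the rack-aware storage model,'' arXiv:1901.04419, 2019.

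\bibitem{Wu} Y. Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 28, no. 2, pp. 277--288, 2010.

\bibitem{Mur} K. Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. W. H. Freeman, 1979.

\end{thebibliography}
\end{document}
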